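# Limits on the power gained by borrowing information across sites when detecting variants in pooled sequencing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes variant callers learn the allele frequency distribution from all sites and use it to combine the pools at each site. We ask how much power this learning can add. We use the binomial–binomial model with $M\ge2$ pools of comparable depth, a fixed known error rate and an arbitrary allele frequency distribution. Let $\pi_1$ be the proportion of variants, $\alpha$ the nominal level, $L=\log\{1/(\alpha\pi_1)\}$ and $m=\min(M,L^{1/5})$, and suppose $\log M\le L^{2/25}$. We construct a procedure that estimates no hyperparameter and controls the frequentist false discovery rate. The expected fraction of variants it detects falls short of the oracle's, at marginal false discovery rate $\alpha$, by at most $O\{m\log(eL/m^5)/\sqrt L\}$. We prove that no fixed ranking of the sites attains a smaller order when $L$, the depth, the pool size and the number of sites are large enough. In that regime the worst-case gain from borrowing has order $(\log L)/\sqrt L$ for fixed $M$, and levels off at order $L^{-3/10}$ once $M$ reaches $L^{1/5}$.

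## 1. Introduction

Sequencing pools of DNA is an economical way to search many individuals for rare variants. A study with $M$ pools yields $M$ counts of alternative reads at each site, and a variant caller must combine them. The best combination depends on how allele frequencies vary between pools. Evidence may be concentrated in one pool or spread thinly over all of them.

Wei et al. (2011) combined single-pool $p$-values by a fixed rule. Zhao, Wang and Wei (2013) instead estimated the allele frequency distribution from all sites and ranked the sites by local fdr, following Sun and Cai (2007). Their procedure, emBayes, found more variants than the Simes and Fisher combinations, and they attributed this to the use of across-site information. Since their prior is uniform, a richer prior might be expected to gain much more. However, a comparison with two particular rules does not show how much of the gain requires borrowing.

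The question is related to the classical theory of combining tests. No combination is best against all alternatives [Birnbaum (1954)], although Fisher's is optimal to first order in Bahadur's sense [Littell and Folks (1971)]. Van Zwet and Oosterhoff (1967) studied the largest power loss of a combination relative to the most powerful test. For a fixed number of normal statistics this loss can be made to vanish with the level [Oosterhoff (1969)], and Kallenberg (1978) developed such results for exponential families of fixed dimension. These are the closest earlier results. Work with growing $M$ has concentrated on detection boundaries and separation rates [Donoho and Jin (2004), Szabó et al. (2023)]. We know of no earlier determination of the order of the minimax power loss when $M$ grows, the level vanishes and the mixing distribution is unrestricted.

In this article we determine that order for pooled sequencing with a known error rate. Put $L=\log\{1/(\alpha\pi_1)\}$. If depths are comparable across pools and $\log M\le L^{2/25}$, no use of across-site information at marginal FDR $\alpha$ can improve on one fixed Bayes factor by more than $O(L^{-3/10})$ in power. The exponent is exact when $M\ge L^{1/5}$ and the depth, pool size and number of sites are large. We also obtain the exact order for smaller $M\ge2$.

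Section 2 presents the model, the procedure and the upper bounds. Section 3 gives the lower bound, and Section 4 is a discussion. All proofs are in the Supplement that follows.

## 2. Statistical models and methods

There are $p$ sites and $M\ge2$ pools of $N$ haploids each. At site $i$, pool $j$ has $K_{ij}\ge1$ reads, of which $X_{ij}$ show the alternative allele. The error rate $\varepsilon\in(0,3/4)$ is known, and we put $q_0=\varepsilon/3$ and $q_+=1-\varepsilon$. The sites are independent, and
$$
\begin{cases}
X_{ij}\mid n_{ij}\sim b\big(K_{ij},\,q_0+(q_+-q_0)n_{ij}/N\big),\\
n_{ij}\mid\theta_{ij}\sim b(N,\theta_{ij}),\\
\theta_{ij}\mid\mu_i\sim(1-\mu_i)\delta_0+\mu_i\psi,\\
\mu_i\sim\operatorname{Bernoulli}(\pi_1),
\end{cases}\tag{2.1}
$$
with the pools independent given $\mu_i$. Zhao, Wang and Wei (2013) take $\psi=U(0,a)$. We allow any distribution $\psi$ on $[0,1]$.

The depths are fixed and may vary arbitrarily between sites. Within a site we assume
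$$
\max_jK_{ij}\le\rho\min_jK_{ij}.\tag{2.2}
$$
Throughout, $\alpha,\pi_1\in(0,1/2]$, and
$$
L=\log\frac1{\alpha\pi_1},\qquad m=\min(M,L^{1/5}),\qquad h=h(M,L)=m\log\frac{eL}{m^5}.
$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $\varepsilon$ and $\rho$.

### 2.1. Oracle and fixed-ranking procedures

Let a procedure make $R$ rejections, $V$ of them false. Its *power* is $\mathrm{Pow}=E(R-V)/(p\pi_1)$. It controls the marginal FDR (mFDR) if $EV\le\alpha ER$. Let $\mathrm{Pow}_{\rm OR}$ be the largest power under this constraint, over all procedures that may use $\pi_1$, $\psi$ and the data from every site. This bounds what any empirical Bayes method with mFDR control can achieve.

For identically distributed sites, the Bayes FDR of a fixed local fdr threshold equals its mFDR times $P(R>0)$ [Storey (2003)]. The two criteria therefore agree for such rules as $p\to\infty$. We use mFDR for the benchmark because an FDR constraint alone rewards occasional mass rejection [Heller and Rosset (2021), Nie and Wu (2023)].

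A *score* $S$ is a function of the counts and depths at one site. It may depend on the design, $\alpha$ and $\pi_1$, but not on $\psi$. Rank the sites by $S$, breaking ties at random. Let $\mathrm{Pow}_S$ be the largest power under the mFDR constraint among procedures that reject an initial segment of this list. The cutoff may depend on all the data and on $\psi$. The worst-case gain from knowing how to rank is
$$
\Gamma=\inf_S\,\sup_\psi\,(\mathrm{Pow}_{\rm OR}-\mathrm{Pow}_S).
$$

### 2.2. A site-wise Bayes factor

Fix a site, drop the index $i$ and put $K=\min_jK_j$. Write $b_n(x;q)$ for the binomial probabilities. The *strength* of a read probability $q\in[q_0,q_+]$ is
$$
s(q)=\sqrt K\,(\operatorname{logit}q-\operatorname{logit}q_0),
$$
and its *label* is $\lfloor s(q)\rfloor$. Let $I_v$ be the set of $q$ with label $v$. For a distribution $G$, put $g_j^G=\int b_{K_j}(\cdot\,;q)\,dG(q)$.

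**Lemma 2.1.** *Assume (2.2). For every nonempty $I_v$ and every $k\ge1$ there is a finite set $\mathcal N_{v,k}$ of distributions on $I_v$, with $\log|\mathcal N_{v,k}|\le C\log^2(1+k)$, that has the following property. For every $G$ on $I_v$, some $G^\circ\in\mathcal N_{v,k}$ satisfies*
$$
\sum_x g_j^G(x)^2/g_j^{G^\circ}(x)\le1+1/k\qquad\text{for all }j.
$$

We put a prior on the $M$ read probabilities in three stages.

1. Choose labels $v_1<\dots<v_d$ and positive counts $k_1+\dots+k_d=M$ with weight
$$
\prod_{l=1}^d\frac1{\gamma_l(\gamma_l+1)\,k_l(k_l+1)},\qquad\gamma_l=v_l-v_{l-1},\quad v_0=-1.
$$
2. Assign the labels to the pools uniformly at random, with these counts.
3. For each $l$, choose a member of $\mathcal N_{v_l,k_l}$ uniformly. The pools labeled $v_l$ draw their read probabilities independently from it.

The weights in stage 1 sum to at most 1, because they are the probabilities of disjoint events for an i.i.d. sequence of pairs $(\gamma_l,k_l)$. Let $Q$ be the resulting subprobability law of the counts, and define
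$$
\mathrm{BF}=Q(X)\Big/\prod_jb_{K_j}(X_j;q_0).\tag{2.3}
$$
This score has null mean at most 1. It does not involve $\pi_1$, $\psi$, $\alpha$ or $N$.

### 2.3. A testing procedure without estimation

We apply the e-BH procedure of Wang and Ramdas (2022) to these scores.

**Definition 2.1 (A fixed Bayes factor procedure).**

1. Compute $\mathrm{BF}_i$ at each site.
2. Order the values as $\mathrm{BF}_{(1)}\ge\dots\ge\mathrm{BF}_{(p)}$.
3. Find the largest $J$ with $\mathrm{BF}_{(J)}\ge p/(\alpha J)$.
4. Call the sites with $\mathrm{BF}_i\ge p/(\alpha J)$. Call none if there is no such $J$.

**Theorem 2.1.** *Assume (2.1) and (2.2). The procedure has FDR at most $\alpha$ conditionally on all $\mu_i$ and $\theta_{ij}$. For all $p$, $M$, $N$ and $\psi$, its power satisfies*
$$
\mathrm{Pow}_{\rm OR}-\mathrm{Pow}\le C\,\frac{h(M,L)+\log^{5/2}M}{\sqrt L}.
$$
*The same bound holds with $\mathrm{Pow}_{\rm BF}$ in place of $\mathrm{Pow}$.*

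For uniform priors a one-dimensional integral suffices. Let $\Lambda_a$ be the likelihood ratio of a site under $\psi=U(0,a)$, and fix $a_0\in(0,1)$.

**Theorem 2.2.** *Assume (2.1) and (2.2), and replace (2.3) by*
$$
\mathrm{BF}=\frac{\Lambda_1+M\int_{a_0}^1\Lambda_u\,du/u}{1+M\log(1/a_0)}.
$$
*The procedure retains its FDR guarantee. If $\psi=U(0,a)$ with $a\in[a_0,1]$, then*
$$
\mathrm{Pow}_{\rm OR}-\mathrm{Pow}\le C\,\frac{\log L+\log^{5/2}M+\log\log(e/a_0)}{\sqrt L}.
$$

Mixtures over finite nets weighted by code length come from Barron and Cover (1991) and Yang and Barron (1999). The nets use moment matching, as in Ghosal and van der Vaart (2001) and Wu and Yang (2020). Eldan and Lee (2018) and Lehec (2016) obtained anticoncentration bounds of order about $L^{-1/2}$ for log likelihood ratios in Gaussian space.

Our proof needs a bound that improves with the complexity of $\psi$. We show that one measure $A$ of the spread of the prior governs two opposing effects. It multiplies the cost of not knowing $\psi$ by at most a constant times $\sqrt{1+A}$. It also divides the chance of lying near the decision threshold by the same factor.

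## 3. Lower bound

**Theorem 3.1.** *There are constants $c,C$, depending only on $\varepsilon$, with the following property. Suppose that*
$$
L\ge C,\qquad 2\le M\le e^{L^{1/5}},\qquad K_{ij}\equiv K\ge CL,\qquad N\ge KL^2,\qquad p\ge e^{3L}.
$$
*Then for every score $S$ there is a finitely supported $\psi$ on $(0,1]$ such that*
$$
\mathrm{Pow}_{\rm OR}-\mathrm{Pow}_S\ge c\,h(M,L)/\sqrt L.
$$

When $\log M\le L^{2/25}$ we have $\log^{5/2}M\le Ch$, so the bounds of Theorems 2.1 and 3.1 match.

**Corollary 3.1.** *Under the conditions of Theorem 3.1,*
$$
\Gamma\asymp
\begin{cases}
M\log(eL/M^5)/\sqrt L,&2\le M\le L^{1/5},\\[2pt]
L^{-3/10},&L^{1/5}\le M\le e^{L^{2/25}}.
\end{cases}
$$

The least favorable priors have one large allele frequency, which brings a site close to the decision threshold. They also have $d$ small frequencies at randomly chosen positions. The oracle recognizes these positions, and a fixed score cannot.

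The exponent has an informal explanation. Knowing $d$ closely packed but distinguishable positions adds about $d$ to the log likelihood ratio. Random sampling of those frequencies by the pools makes it fluctuate by about $d^{5/2}$, while read noise contributes $\sqrt L$. The gain is thus about $d/\max(\sqrt L,d^{5/2})$, which is largest at $d=L^{1/5}$.

## 4. Conclusion and discussion

We have bounded the additional fraction of variants that any use of across-site information can detect in model (2.1), under (2.2) and mFDR control. For $\log M\le L^{2/25}$ this fraction tends to zero as variants become sparse, uniformly over allele frequency distributions. Under the conditions of Theorem 3.1, Corollary 3.1 gives the exact worst-case order of the loss from fixing the ranking.

The results have several limits. The constants are not explicit, so the bounds make no numerical prediction for the simulations of Zhao, Wang and Wei (2013), where $L$ is between 7 and 10. They concern differences in power, and a small difference can be a large ratio when power is low. The lower bound needs large pools, and the order may be smaller for bounded $N$. We do not claim that Theorem 2.2 or the term $\log^{5/2}M$ is sharp, or that (2.3) is cheap to compute. Finally, borrowing can be valuable for learning the error rate, which we have taken as known.

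## Supplement: Technical proofs

### S.1. Preliminaries

We may assume that $L$ exceeds a large constant and that $\log M\le L^{1/5}$, since otherwise the upper bounds are trivial. Put $\omega=\log(ML)\le2L^{1/5}$. Note that $h\ge m$ and $h\ge c\log L$.

We use Hoeffding's inequality and the binomial local limit theorem. The latter gives $b_n(x;q)\le C/\sqrt n$ uniformly in $q\in[q_0,q_+]$, with a matching lower bound when $x-nq=O(\sqrt n)$ and $n$ is large. The binomial theorem gives
$$
\sum_x\frac{b_n(x;q+\delta)\,b_n(x;q+\delta')}{b_n(x;q)}=\Big\{1+\frac{\delta\delta'}{q(1-q)}\Big\}^n.\tag{S.1}
$$

For a single site, $P$ and $E$ refer to a variant, and $P_0$ and $E_0$ to a nonvariant. Under $P$ the read probabilities of the pools are i.i.d. from some $G$ on $[q_0,q_+]$. We identify $q$ with its strength $s$ and write $q(s)$ for the inverse map. Let $s_j$ be the strength of pool $j$, and set
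$$
z_j=\frac{X_j-K_jq(s_j)}{\sqrt K},\qquad Y_j=\log\frac{g_j^G(X_j)}{b_{K_j}(X_j;q_0)},\qquad U=\sum_jY_j.
$$
The $Y_j$ are independent. Since $Ee^{-Y_j}=1$, we have $P(Y_j<-y)\le e^{-y}$.

With $z=\{x-K_jq(s)\}/\sqrt K$,
$$
\log\frac{b_{K_j}(x;q(s'))}{b_{K_j}(x;q(s))}=(s'-s)z-D_j(s,s'),\tag{S.2}
$$
where $D_j(s,s')=K_j\mathrm{KL}\{q(s)\|q(s')\}\asymp(s-s')^2$. The function $D_j(s)=D_j(s,0)$ has derivative $(K_j/K)\,s\,q(1-q)\asymp s$. By (S.2),
$$
Y_j=D_j(s_j)+s_jz_j+\kappa(z_j),\qquad\kappa(z)=\log\int e^{(s'-s_j)z-D_j(s_j,s')}\,dG(s').\tag{S.3}
$$
The function $\kappa$ depends on $j$ and $s_j$, and is convex on $\mathbb R$.

Call a strength *regular* if its label $v$ has $G(I_v)\ge e^{-\omega}(1+v)^{-2}$. Irregular strengths have total mass at most $2e^{-\omega}$. For regular $s_j$ and all real $z$,
$$
-C\{\omega+\log(1+s_j)+|z|\}\le\kappa(z)\le Cz^2.\tag{S.4}
$$
The lower bound follows by restricting the integral to $I_v$, and the upper bound by maximizing the exponent.

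Call pool $j$ *good* if $s_j$ is regular and $|z_j|\le\sqrt{\rho\omega}$. Call it *large* if $s_j\ge C_1\sqrt\omega$, where $C_1$ is a sufficiently large constant. For good pools, (S.3) and (S.4) give, with some $C_2\ge1$,
$$
cs_j^2+\omega\le Y_j\le Cs_j^2\ \text{ if $j$ is large},\qquad Y_j\le B:=C_2\omega\ \text{ otherwise}.\tag{S.5}
$$

Let $T=\sum_{j\text{ large}}s_j^2$. By (S.5),
$$
E\big[\exp(-Y_j+cs_j^2\mathbf 1_{j\text{ large}});\ j\text{ good}\big]\le1+e^{-\omega}\le 1+1/M.
$$
Multiplying over $j$ and using Markov's inequality, we find that the event
$$
\Omega=\{\text{all pools are good, and }U\ge cT-\log L\}
$$
has probability at least $1-C/L$.

Finally, let $\bar s$ be a median of $G$, and define the spread
$$
A=M\,E\big[\min\{(s_1-\bar s)^4/L,\,1\};\ |s_1-\bar s|\ge C_1\sqrt\omega\big].
$$

### S.2. The cost of not knowing the prior

*Proof of Lemma 2.1.* Let $q_*$ be the left endpoint of $I_v$. Then $\sqrt K(q-q_*)\in[0,1]$ on $I_v$. Let $m_l$ and $m_l'$ be the moments of this variable under $G$ and $G'$. Integrating (S.1) gives
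$$
\sum_x\frac{\{g_j^G(x)-g_j^{G'}(x)\}^2}{b_{K_j}(x;q_*)}\le\sum_{l\ge1}\frac{C^l}{l!}(m_l-m_l')^2.
$$
Put $\delta=1/(8k)$. The right side is at most $\delta^3$ if the first $\lceil C\log(1+k)\rceil$ moments agree to within $ck^{-3/2}$. Partition the space of these moments into cubes of that side. Choose one $G'$ from each cube that contains a moment vector, and put $G^\circ=(1-\delta)G'+\delta\,\delta_{q_*}$ in $\mathcal N_{v,k}$. The cardinality is as claimed. Minkowski's inequality in $\ell^2(1/g_j^{G^\circ})$ gives
$$
\sum_x(g_j^G)^2/g_j^{G^\circ}\le\{(1-\delta)^{-1/2}+\delta\}^2\le1+1/k.\qquad\square
$$

Now let $\gamma_l$ and $k_l$ be the gaps and counts of the realized labels $\lfloor s_j\rfloor$, and put
$$
H=\sum_{l=1}^d\{\log(1+\gamma_l)+\log^2(1+k_l)\}.
$$
We call the $l$th summand the *cost* of the $l$th occupied label.

**Lemma S.1.** *With probability at least $1-2/L$, we have $U-\log\mathrm{BF}\le CH+2\log L$.*

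*Proof.* Let $\mathbf v$ be the vector of labels, and regard $P$ and $Q$ as measures on $(\mathbf v,x)$. By exchangeability, $P(\mathbf v)$ is at most the reciprocal of the number of its rearrangements.

Let $G_l$ be $G$ conditioned on $I_{v_l}$, and let $G_l^\circ\in\mathcal N_{v_l,k_l}$ be its approximant. Keeping only these approximants in $Q$ gives
$$
\frac{P(\mathbf v,X)}{Q(\mathbf v,X)}\le e^{CH}W_1,\qquad W_1=e^{-d}\prod_l\ \prod_{j\text{ labeled }v_l}\frac{g_j^{G_l}(X_j)}{g_j^{G_l^\circ}(X_j)},
$$
where we used $d\le CH$. By Lemma 2.1, $EW_1\le1$. The variable $W_2=Q(\mathbf v\mid X)/P(\mathbf v\mid X)$ also has mean at most 1. Since $e^U/\mathrm{BF}=P(X)/Q(X)\le e^{CH}W_1W_2$, Markov's inequality completes the proof. $\square$

**Lemma S.2.** *We always have $H\le C\{\omega^{5/2}+T^{1/3}\log^2(2+T)\}$. For each constant $C_3$, outside an event of probability at most $1/L$, the inequality $T\le C_3L$ implies*
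$$
H\le C(h+\log^{5/2}M)\sqrt{1+A},
$$
*where $C$ may also depend on $C_3$.*

*Proof.* The labels $v\le C_1\sqrt\omega+1$ cost $O(\omega^2)$ each. The other occupied labels satisfy $\sum k_lv_l^2\le T$. There are therefore $O(T^{1/3})$ of them, and each costs $O\{\log^2(2+T)\}$. This proves the first claim.

Suppose $T\le C_3L$. All occupied labels are then $O(\sqrt L)$, so every gap term is $O(\log L)$. If $M\le L^{1/10}$, it follows that $H\le CM\log L\le Ch$.

Now let $M>L^{1/10}$, so that $m\ge L^{1/10}$. Write $u=|v-\lfloor\bar s\rfloor|$. The labels with $\min(u,v)\le C_1\sqrt\omega+1$ have total cost $O(\omega^{5/2})=O(h+\log^{5/2}M)$, and we set them aside.

Let $W$ be the sum of $\min(u^4,L/\log L)$ over the pools with the remaining labels. Then $EW\le16LA$. Since $e^x\le1+2x$ on $[0,1]$, Chernoff's bound gives $P(W>2EW+L)\le1/L$. We may therefore assume that $5W\le W_0:=160L(1+A)$.

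*Labels with $u^4>L/\log L$.* The number of these that are occupied is at most $C(1+A)\log L$. It is also at most $\min(M,CL^{1/3})\le Cm^{5/3}$. Each costs $O(\log^2L)$. Taking the geometric mean of the two bounds, their total cost is at most
$$
Cm^{5/6}\sqrt{1+A}\,\log^{5/2}L\le Cm\sqrt{1+A}.
$$

*Labels with $u^4\le L/\log L$.* Treat each side of $\bar s$ separately. Index the occupied labels on that side by their distances $u_1>\dots>u_n\ge1$, with counts $k_l$, and put $u_{n+1}=0$. Since $\sum k_lu_l^4\le W$, we have $n\le\min(M,W_0^{1/5})$. Hölder's inequality gives
$$
\sum_l l(u_l-u_{l+1})=\sum_lu_l\le n^{3/4}W_0^{1/4}.
$$
The inequality of arithmetic and geometric means, with $n!\ge(n/e)^n$, now gives
$$
\sum_l\log(u_l-u_{l+1})\le\frac n4\log\frac{W_0}{n^5}+n.
$$
Up to $O(n+\log L)$, this bounds the gap terms of the group. Indeed, each label but the smallest has a gap no larger than its distance to the preceding label of the group.

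The count terms are at most $C\sum k_l^{1/10}\le CM$. Also, since the $u_l$ are distinct positive integers,
$$
\sum_lk_l^{1/10}\le\Big(\sum_lk_lu_l^4\Big)^{1/10}\Big(\sum_lu_l^{-4/9}\Big)^{9/10}\le CW_0^{1/10}n^{1/2}\le CW_0^{1/5}.
$$

On $(0,1]$, the function $x\log(e/x^5)$ is within a factor 5 of the increasing function $x\log(e/x)$. Hence the group costs at most $Ch(M,W_0)+C\log L$, and $h(M,W_0)\le5(W_0/L)^{1/5}h(M,L)$. This completes the proof. $\square$

### S.3. Anticoncentration of the log likelihood ratio

Let $\widetilde Y_j$ be the difference of two independent copies of $Y_j$, and put $\varphi_j(t)=Ee^{itY_j}$. The next lemma handles pools with strong evidence. The one after it handles evidence accumulated in small amounts.

**Lemma S.3.** *If $s$ is regular, $C_1\sqrt\omega\le s\le L$ and $|t|\le1/\omega$, then*
$$
|E(e^{itY_j}\mid s_j=s)|\le(1+ct^2s^2)^{-1}.
$$

*Proof.* By (S.4), $|\kappa(z)|\le C(\omega+z^2)$. Convexity, applied over a distance $\sqrt\omega+|z|$, gives $|\kappa'(z)|\le C(\sqrt\omega+|z|)$.

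Let $b(x)=b_{K_j}(x;q(s))$, extended by zero to $\mathbb Z$. Regard $z$ and $\kappa$ as functions of $x$. Write $\Delta$ for a first difference and $\Delta^2$ for the central second difference. We have
$$
\sum_x|\Delta^kb(x)|(1+z^2)\le CK^{-k/2},\qquad k=0,1,2.\tag{S.6}
$$
Indeed, differentiating (S.1) shows that the $k$th backward difference of $b_n$ has squared norm $\{\binom{n+k}kq^k(1-q)^k\}^{-1}$ in $\ell^2(1/b_{n+k})$. The Cauchy–Schwarz inequality then gives (S.6).

Put $f=e^{it\kappa}$. Then
$$
|\Delta f|\le\frac{C|t|(\sqrt\omega+|z|)}{\sqrt K},\qquad|\Delta^2f|\le|t|\,\Delta^2\kappa+\frac{Ct^2(\omega+z^2)}K.
$$
Moreover, $\sum b\,\Delta^2\kappa=\sum\kappa\,\Delta^2b\le C\omega/K$. The product rule and $|t|\omega\le1$ therefore give $\sum|\Delta^2(bf)|\le C/K$.

Put $\eta=s/\sqrt K$, so that $\eta\le C$ and $|t\eta|\le1$. Let $\phi$ be the modulus to be bounded. Summing by parts twice gives
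$$
\phi=\Big|\sum_xe^{it\eta x}b(x)f(x)\Big|\le\frac{C/K}{2-2\cos t\eta}\le\frac{C_4}{t^2s^2},
$$
where we take $C_4\ge1$. This proves the claim when $t^2s^2\ge2C_4$.

Suppose instead that $t^2s^2<2C_4$, and put $\delta=1/(4\sqrt{2C_4})$. On $|z|\le1$, the slope of $sz+\kappa(z)$ lies in $[s/2,2s]$. Since $K\ge cs^2$ is large, two independent copies satisfy $|z|,|z'|\le1$ and $\delta\le|z-z'|\le2\delta$ with probability at least $c$. On that event $\delta|t|s/2\le|t(Y_j-Y_j')|\le1$. Hence
$$
1-\phi^2=E\{1-\cos t(Y_j-Y_j')\mid s_j=s_j'=s\}\ge ct^2s^2,
$$
which gives the claim. $\square$

**Lemma S.4.** *Let $\sigma_j^2=E\min(\widetilde Y_j^2,B^2)$. Then $E(Y_j\wedge B)\le C\sigma_j^2$.*

*Proof.* Drop the index $j$ and put $n=K_j$. We may assume that $\sigma^2\le c_*B$ for a small constant $c_*$, since otherwise the claim is immediate.

Write $Y=\ell(X)$. The function $\ell$ is the logarithm of a mixture of nondecreasing exponentials, so it is convex and nondecreasing. Let $\bar x$ be an integer median of $X$, and put $\bar y=\ell(\bar x)$. Symmetrization gives
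$$
E\min\{(Y-\bar y)^2,B^2\}\le2\sigma^2.\tag{S.7}
$$
As $c_*$ is small, $P(|Y-\bar y|\ge y)\ge c$ therefore implies $y\le C\sigma$.

Let $\lambda=\sqrt n\{\ell(\bar x)-\ell(\bar x-1)\}$, or $\lambda=0$ if $\bar x=0$. For large $n$, all point masses of $X$ are $O(n^{-1/2})$, so $P(X\ge\bar x+c\sqrt n)\ge1/4$. For bounded $n$, all point masses are at least $c$. In both cases (S.7) gives $\lambda\le C\sigma$. By convexity,
$$
\ell(x)\ge\bar y+\lambda(x-\bar x)/\sqrt n,\qquad x=0,\dots,n.\tag{S.8}
$$

Put $\zeta=(\bar x-nq_0)_+/\sqrt n$. Since $E_0Y\le0$, (S.8) gives $\bar y\le C\sigma\zeta$. Next, $P_0(X\ge\bar x)\le e^{-2\zeta^2}$ and $P(X\ge\bar x)\ge1/2$, so $P(Y\ge2\zeta^2-\log4)\ge1/4$. Hence $2\zeta^2-\log4\le\bar y+C\sigma$. Together these inequalities give
$$
\zeta\le C(1+\sigma),\qquad\bar y\le C(\sigma+\sigma^2).
$$
If $\sigma\ge1$, the claim now follows from (S.7).

If $\sigma<1$, then (S.7) gives $E(Y_+\wedge B)^2\le C\sigma^2$. From $Ee^{-Y}=1$ we get $EY_-\le E(Y_+\wedge1)\le C\sigma$, and so $\bar y_-\le C\sigma$. Then (S.8) gives $E_0Y_-^2\le C\sigma^2$. Finally,
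$$
E(Y\wedge B)=E(Y\wedge B+e^{-Y}-1)\le E(Y_+\wedge B)^2+E(Y_-^2e^{-Y})\le C\sigma^2,
$$
because $E(Y_-^2e^{-Y})=E_0Y_-^2$. $\square$

**Lemma S.5.** *Put $\omega_*=\omega+\log^{5/2}M$. For every interval $I\subset[L/2,2L]$,*
$$
P(U\in I)\le\frac{C(|I|+\omega_*)}{\sqrt{L(1+A)}}+\frac C{\sqrt L}.
$$

*Proof. Step 1: a Fourier bound from the spread.* Let $s$ be regular with $|s-\bar s|\ge C_1\sqrt\omega$. With probability at least $c$, an independent strength $s'$ is regular and weakly on the other side of $\bar s$, and $|z|,|z'|\le\sqrt\rho$. On that event, (S.3) and (S.4) give
$$
|\widetilde Y_j|\ge c|s-s'|(s\vee s')-C(s\vee s'+\omega)\ge c(s-\bar s)^2.
$$
Put $\chi(y)=\min(y^2/L,1)$. It follows that $E\chi(\widetilde Y_j)\ge cA/M-Ce^{-\omega}$.

Let $\mathcal J$ be a set of at least $M/3$ pools, and let $\nu$ be the sum of the laws of $\widetilde Y_j$ over $j\in\mathcal J$. Then $A'=\int\chi\,d\nu$ satisfies $1+A'\ge c(1+A)$. If $A'\ge1$, we use Jensen's inequality as in Esseen (1968):
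$$
\prod_{j\in\mathcal J}|\varphi_j(t)|^{1/2}\le e^{-\frac14\int(1-\cos ty)\,d\nu}\le\int\exp\Big\{-\frac{A'(1-\cos ty)}{4\chi(y)}\Big\}\frac{\chi(y)\,d\nu(y)}{A'}.
$$
Integrate the last exponential over a $t$-interval of length $L^{-1/2}$, one period at a time. The result is at most
$$
C(|y|^{-1}+L^{-1/2})\sqrt{\chi(y)/A'}\le C/\sqrt{LA'}.
$$
Summing over such intervals gives
$$
\int_{\mathbb R}\frac{\prod_{j\in\mathcal J}|\varphi_j(t)|^{1/2}}{1+Lt^2}\,dt\le\frac C{\sqrt{L(1+A)}}.\tag{S.9}
$$
This bound is trivial if $A'<1$.

Esseen's inequality states that a finite measure $\xi$ gives an interval of length $\omega_*$ mass at most $C\omega_*\int_{|t|\le1/\omega_*}|\hat\xi(t)|\,dt$. Call an event $F$ *smooth* if $|E(e^{itU};F)|$ is at most a constant times an integrand of the form (S.9) for $|t|\le1/\omega_*$. For smooth $F$, the probability $P(U\in I,F)$ is bounded by the first term in the lemma.

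*Step 2: two sources of smoothness.* We choose a small constant $c_1$, and then a smaller constant $c_0$, as required in Step 3. Suppose that
$$
\sum_jE(\widetilde Y_j^2;\ |\widetilde Y_j|\le\omega_*)\ge c_1L.\tag{S.10}
$$
Then $\prod_j|\varphi_j(t)|^{1/2}\le e^{-cLt^2}$ for $|t|\le1/\omega_*$. The whole space is smooth, and we are done. From now on suppose that (S.10) fails.

Split the pools into two groups of size at least $M/3$. Let $F_k$ be the event that $\sum s_j^2\ge c_0L$, where the sum runs over the large pools of group $k$ with regular strength at most $L$. Conditioning on the strengths in group $k$ and applying Lemma S.3 shows that $F_k$ is smooth, with $\mathcal J$ the other group.

On $\Omega\cap\{U\in I\}$ we have $T\le CL$, so every strength is at most $L$. It remains to show that
$$
F_0=\Omega\cap\{U\ge L/2,\ T<2c_0L\}
$$
has probability $O(L^{-1/2})$.

*Step 3: the remaining event.* By (S.5), $U\le\sum_j(Y_j\wedge B)+CT$ on $\Omega$. Hence $F_0$ implies $\sum_j(Y_j\wedge B)\ge L/4$. This is impossible if $M\le\sqrt L$. If $M>\sqrt L$, then $\omega_*\ge2B^2$, and there are two cases.

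First suppose that $B^2\sum_jP(|\widetilde Y_j|>\omega_*)<c_1L$. Then $\sum_j\sigma_j^2\le2c_1L$. Truncate each $Y_j$ to $[-B,B]$. By Lemma S.4, the sum of the truncated variables has mean at most $Cc_1L+Me^{-B}\le L/8$. Its variance is at most $2\sum_j\sigma_j^2$. Chebyshev's inequality gives $P(F_0)\le C/L$.

In the opposite case, $P(Y_j<-B^2)\le1/M$ gives $\sum_jP(Y_j>B^2)\ge c_1L/(3B^2)$. By Chebyshev's inequality, at least $c_1L/(6B^2)$ pools have $Y_j>B^2$, except with probability $O(B^2/L)=O(L^{-3/5})$. On $\Omega$, (S.5) then forces $T\ge cc_1L>2c_0L$, which excludes $F_0$. $\square$

### S.4. Proofs of Theorems 2.1 and 2.2

Wang and Ramdas (2022) prove that e-BH has FDR at most $\alpha$ whenever the scores are nonnegative and every null score has mean at most 1. This gives both FDR claims.

Under the mFDR constraint, $EV\le\alpha p\pi_1/(1-\alpha)\le2pe^{-L}$. The null rejection probability, averaged over sites, is therefore at most $4e^{-L}$. The other sites act as independent randomization for the test at site $i$. Any test $\phi$ satisfies
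$$
E\phi\le P(U\ge r)+e^rE_0\phi.\tag{S.11}
$$
Taking $r=L-\log L$ gives
$$
\mathrm{Pow}_{\rm OR}\le\frac1p\sum_iP(U_i\ge L-\log L)+\frac4L.
$$

Let $\beta=p^{-1}\sum_iP(\mathrm{BF}_i\ge Le^L)$. If at least $p\pi_1/L$ variants have $\mathrm{BF}_i\ge Le^L$, then Definition 2.1 calls all of them. Otherwise it misses fewer than $p\pi_1/L$ of them. Hence $\mathrm{Pow}\ge\beta-1/L$.

The fixed threshold $Le^L$ has $EV\le\alpha p\pi_1/L$, so it controls the mFDR when $\beta\ge1/L$. Thus $\mathrm{Pow}_{\rm BF}\ge\beta-1/L$ as well. It remains to bound, at each site, the probability of
$$
\mathcal D=\{U\ge L-\log L,\ \ \log\mathrm{BF}<L+\log L\}.
$$

For Theorem 2.1, discard $\Omega^c$ and the exceptional events of Lemmas S.1 and S.2. Their total probability is $O(1/L)$. On what remains of $\mathcal D$,
$$
cT-\log L\le U\le L+3\log L+CH.
$$
The first part of Lemma S.2 and $\omega^{5/2}\le C\sqrt L$ give $T\le CL$, and then $U\le2L$. The second part confines $U$ to a fixed subinterval of $[L/2,2L]$ of length at most $C(h+\log^{5/2}M)\sqrt{1+A}$. When we apply Lemma S.5, the factor $\sqrt{1+A}$ cancels. This proves Theorem 2.1.

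For Theorem 2.2, comparing the uniform densities gives $\Lambda_u\ge(a/u)^M\Lambda_a$ for $u\ge a$. The numerator of the Bayes factor is therefore at least $\Lambda_a\{a^M+(1-a^M)\}=e^U$. Hence $U-\log\mathrm{BF}\le\log M+\log\log(e/a_0)$, and Lemma S.5 applies directly. $\square$

### S.5. Proof of Theorem 3.1

Until Step 5 we specify the law $G$ of the strengths directly. All depths are equal, so we write $D=D_j$ and $\lambda_s(x)=b_K(x;q(s))/b_K(x;q_0)$. By (S.2), a pool of strength $s$ satisfies
$$
\log\lambda_s(X)=D(s)+sz,\qquad\sup_{s'}\log\lambda_{s'}(X)\le D(s)+sz+Cz^2.\tag{S.12}
$$

*Step 1: the priors.* For a small constant $\delta\le1/2$, put
$$
d=\max(1,\lfloor\delta m\rfloor),\qquad Z=(L/d)^{1/4},\qquad w=\frac1{2M},\qquad w_0=1-(d+1)w\ge\frac12.
$$
Then $Z\ge L^{1/5}$, $Z/d\ge\min(L^{1/4},\delta^{-5/4})$ and $d\log(Z/d)\ge\delta h/8$.

Draw $u=(u_1,\dots,u_d)$ uniformly from $[Z,2Z]^d$. Let $G_u$ put mass $w_0$ at strength 0, and mass $w$ at each of $u_1,\dots,u_d$ and $s_*$. The large strength $s_*$ is chosen in Step 3. We write $P_u$ for the law of a site under $G_u$, and $U$ for its log likelihood ratio.

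Given that exactly one specified pool draws $s_*$, call the other $M-1$ pools the *background*. Define
$$
\Xi_u=\prod_{j\text{ in the background}}\Big\{w_0+w\sum_l\lambda_{u_l}(X_j)\Big\},
$$
and let $\bar\Xi$ be its average over $u$ with the counts held fixed. The joint law of $u$ and the background counts has density $\Xi_u/\bar\Xi$ with respect to the product of its marginals.

*Step 2: the background.* We claim that there is a number $m_0=O(L^{3/5})$ such that, with probability at least $1/20$ over $u$ and the background,
$$
\log(\Xi_u/\bar\Xi)\ge ch,\qquad|\log\Xi_u-m_0|\le C\sqrt L,\qquad\max_jX_j\le Kq_0+CZ\sqrt K.\tag{S.13}
$$

Call $u_l$ *matched* if one of the $50d$ largest background counts (all of them, if there are fewer) lies within $\sqrt K$ of $Kq(u_l)$. Let $\mathcal M$ be the event that at least $d/10$ of the $u_l$ are matched. Under the product law, given the counts, the $u_l$ are matched independently, each with probability at most $Cd/Z$. For small $\delta$, the event $\mathcal M$ thus has product probability at most
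$$
2^d(Cd/Z)^{d/10}\le(d/Z)^{d/20}.
$$

Under the joint law, each $u_l$ is drawn by some pool with $|z_j|\le1$ with probability at least
$$
1-\exp\Big\{-\frac34\cdot\frac{M-1}{2M-1}\Big\}>\frac15.
$$
So at least $d/10$ of the $u_l$ are drawn in this way, with probability at least $1/10$. The number of pools of nonzero strength has mean at most $d/2$, so it exceeds $50d$ with probability at most $0.01$. All pools of strength zero have counts below $Kq(Z)-\sqrt K$, except with probability at most $Me^{-cZ^2}=o(1)$. Hence $\mathcal M$ has joint probability at least $0.08$.

By a change of measure, the part of $\mathcal M$ where $\Xi_u/\bar\Xi\le(Z/d)^{d/40}$ has probability at most $(d/Z)^{d/40}=o(1)$. The first inequality of (S.13) therefore holds with probability at least $0.07$.

For the second inequality, compare the logarithm of each factor of $\Xi_u$ with $D(s_j)$. The mean absolute difference is $O(d/M)$ when $s_j=0$. By (S.12), it is $O(Z+\log M)$ otherwise. Thus
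$$
E\Big|\log\Xi_u-\sum_jD(s_j)\Big|\le Cd(Z+\log M)\le CL^{2/5}.
$$
Let $m_0=E\sum_jD(s_j)$, which is $O(dZ^2)=O(L^{3/5})$. The conditional variance of this sum given $u$ is $O(dZ^4)=O(L)$, and so is the variance of its conditional mean. For large $C$, the second inequality therefore fails with probability at most $0.01$. The third fails with probability $o(1)$ by Hoeffding's inequality. This proves the claim.

*Step 3: a valid oracle test.* Choose $s_*$ so that $D(s_*)+\log w+m_0=L$. Then $D(s_*)=L+O(L^{3/5})$ and $s_*\asymp\sqrt L$. This strength is available because $K\ge CL$. We show that, for all $u$ and all $r\in[L-\log L,L]$,
$$
P_u(U\ge r)\ge c_2,\qquad P_0(U\ge r)\le Ce^{-r}/\sqrt L.\tag{S.14}
$$

With $P_u$-probability at least $c$, two pools draw $s_*$ and both have $\lambda_{s_*}(X_j)\ge e^{0.9L}$. The null probability of two such counts is at most $M^2e^{-1.8L}$. Now (S.11) gives the first bound.

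For the second, write $P_0(U\ge r)=E_u(e^{-U};U\ge r)$. Suppose first that no pool draws $s_*$. The pools of strength zero contribute more than $\log L$ to $U$ with probability at most $1/L$. The others contribute at most $C\sum(Z^2+z_j^2)$, which has second moment $O(d^2Z^4)=O(dL)$. So in this case $U\ge r$ has probability $O(d/L)$.

Otherwise, let $j$ be the first pool that draws $s_*$, and condition on all strengths and on the other counts. Except with probability $1/L$, we have $|z_j|\le\log L$. Then $\log\lambda_{u_l}(X_j)\le CZ\sqrt L\le CL^{3/4}$ for every $l$, so $Y_j$ is within 1 of $\log w+D(s_*)+s_*z_j$. By the local limit theorem, every unit interval for $U$ has probability $O(L^{-1/2})$ on this event. Summing over unit intervals proves (S.14).

Fix $r=L-\frac12\log L+C_5$, with $C_5$ so large that $P_0(U\ge r)\le c_2e^{-L}/2$. A test of at most this size and of power at least $c_2/2$ controls the mFDR when applied at every site.

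*Step 4: a fixed test loses power.* Let $F$ be the event that exactly one pool $j$ draws $s_*$, that $X_j$ is strictly the largest count, and that
$$
w\lambda_{s_*}(X_j)\,\bar\Xi<e^r\le w\lambda_{s_*}(X_j)\,\Xi_u.
$$
Exactly one pool draws $s_*$ with probability at least $1/4$. Given (S.13), the event $F$ occurs whenever $s_*z_j$ lies in a certain interval of length $ch$ within $C\sqrt L$ of zero. The variable $s_*z_j$ lies on a lattice of span $s_*/\sqrt K\le C$, and $h$ is large. The local limit theorem therefore gives $\bar P(F)\ge ch/\sqrt L$, where $\bar P$ includes the randomness of $u$.

On $F$ we have $U\ge r$, since $w\lambda_{s_*}(X_j)\Xi_u$ is one term in the expansion of $e^U$. Also, the counts determine $j$ on $F$. Averaging over $u$ thus gives $\bar P(X=x,F)\le e^rP_0(x)$.

Let $\phi$ be any test of size at most $t$ that does not depend on $u$. Then
$$
P_u(U\ge r)-E_u\phi\ge E_u(1-\phi;\ U\ge r)-e^rt.
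$$
The average of the right side over $u$ is at least $\bar P(F)-2e^rt$. For $t=10e^{-L}$ we have $e^rt=O(L^{-1/2})$. Since $h\ge c\log L$, some $u$ satisfies
$$
E_u\phi\le P_u(U\ge r)-ch/\sqrt L.\tag{S.15}
$$

*Step 5: finite pools and data-dependent cutoffs.* Convert the score, with its random tie-breaking, to $p$-values that are uniform under the null. Choose $u$ by applying (S.15) to the test that rejects when the $p$-value is at most $10e^{-L}$. Put $\beta_*=P_u(U\ge r)$.

Let $\psi$ be the law of $\{q(s)-q_0\}/(q_+-q_0)$ under $G_u$. By Pinsker's inequality, $b(K,q)$ and $b(K,q')$ are within $C\sqrt K|q-q'|$ in total variation. We have $E|n_{ij}/N-\theta_{ij}|\le N^{-1/2}$, and this error vanishes when $\theta_{ij}=0$. On average at most $d$ pools have nonzero frequency. The law of a variant site under (2.1) is therefore within $Cd\sqrt{K/N}\le C/\sqrt L$ of $P_u$. By continuity, the bound $C/\sqrt L$ persists when the atom of $\psi$ at zero is moved to a small enough positive value.

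Step 3 now gives $\mathrm{Pow}_{\rm OR}\ge\beta_*-C/\sqrt L$. Let $\beta(t)$ be the distribution function of a variant's $p$-value. By (S.11) and (S.15),
$$
\beta(t)\le\beta_*+\frac C{\sqrt L}+e^rt-\frac{ch}{\sqrt L}\,\mathbf 1\{t\le10e^{-L}\}.
$$

A procedure that uses the ranking rejects the $p$-values up to some random cutoff $\tau$. By the Dvoretzky–Kiefer–Wolfowitz inequality, an empirical distribution function of $p$ i.i.d. variables has expected uniform error $O(p^{-1/2})$. Hence
$$
EV/p=(1-\pi_1)E\tau+O(p^{-1/2}),\qquad\mathrm{Pow}=E\beta(\tau)+O(p^{-1/2}/\pi_1).
$$
The mFDR constraint and $p\ge e^{3L}$ give $E\tau\le5e^{-L}$. Therefore $P(\tau\le10e^{-L})\ge1/2$ and $e^rE\tau\le C/\sqrt L$. Since $p^{-1/2}/\pi_1\le e^{-L/2}$, we conclude that
$$
\mathrm{Pow}_S\le\beta_*+\frac C{\sqrt L}-\frac{ch}{2\sqrt L}.
$$
As $h\ge c\log L$ and $L$ is large, this proves the theorem. $\square$
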